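# Linear Partitions and Polynomial-Time Model Minimization in Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The states of a factored Markov decision process (MDP) can be equivalent for structural reasons, or because different transition probabilities combine to the same effect. Givan, Dean, and Greig call equivalences of the second kind coincidences, and their efficient reduction methods give them up. We ask whether coincidences must be expensive to find. We describe partitions by weighted sums of fluents, and show that stability with respect to all blocks of such a partition is captured exactly by polynomially many simple tests. This yields a polynomial-time reduction algorithm for Boolean factored MDPs given by decision trees. Its output is a stochastic bisimulation at least as coarse as every bisimulation obtained by ignoring some fluents and counting others in groups. If each fluent has at most one parent under each action and the reward is additive, the output is exactly stochastic bisimilarity, even when there are exponentially many classes. A randomized algorithm extends this last result to arbitrary finite domains. Allowing one fluent per action a second parent makes bisimilarity EXP-complete, and so does replacing the probabilities by non-determinism.

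## 1 Introduction

A factored MDP describes exponentially many states by means of a few state variables, or *fluents*. One way to solve it is to merge states that behave alike and pass the quotient to a conventional solver. [Givan *et al.*, 2003] identify stochastic bisimilarity as the appropriate equivalence and compute it by splitting blocks of states until all blocks are stable.

Their exact splitting operation first separates states that affect the relevant fluents differently. It then reunites those whose probabilities of entering the target block agree by coincidence. Either step can take exponential time, and even testing stability is intractable [Goldsmith and Sloan, 2000]. The variant that they prove polynomial in the size of the input, FS-SPLIT, disregards coincidences and can only discard whole fluents.

This suggests a question. *Is there a representation of partitions in which coincidences can be found in polynomial time, and does it ever capture the minimal model?*

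We answer both parts affirmatively, using partitions whose blocks are the level sets of a linear map. The probability of entering one such block is hard to compute, since it counts solutions of a subset-sum problem. Taken together, however, the block probabilities form the distribution of a sum of independent random vectors. Two such distributions can be compared by factoring their generating functions, without computing any block probability.

We make four contributions. First, we characterize all coincidences that arise in one round of splitting against a linear partition. Second, we give a polynomial-time reduction algorithm that never produces more blocks than FS-SPLIT and can produce exponentially fewer than any of the structural splitting methods. Third, we prove that for single-parent MDPs with additive reward the minimal model is itself linear, and we compute it in time polynomial in the factored description. Fourth, we show that this tractability is lost under very small changes to the hypotheses.

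Section 2 fixes notation. Section 3 introduces linear partitions, and Section 4 gives the algorithm. Section 5 treats finite-domain fluents, Section 6 gives hardness results, and Section 7 discusses related work. Proofs are in the appendix.

## 2 Background Material

### 2.1 Stochastic Bisimilarity

An MDP M = ⟨Q, A, T, R⟩ has finite sets of states and actions, transition probabilities T(s, α, t), and rewards R(s). For C ⊆ Q, let T(s, α, C) be the probability of entering C.

Given an equivalence relation E on Q, the relation I(E) holds of s and t when

- s E t and R(s) = R(t), and
- T(s, α, C) = T(t, α, C) for every action α and block C of E.

We call E a *bisimulation* if I(E) = E. We use two facts from [Givan *et al.*, 2003, Theorems 7 and 8]. Iterating I from Q × Q, which is called *partition iteration*, reaches the coarsest bisimulation, *stochastic bisimilarity*. For any bisimulation E, optimal policies of the quotient M/E induce optimal policies of M. The quotient by bisimilarity is the *minimal model*.

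### 2.2 Factored Representations

Until Section 5 there are n Boolean fluents, and Q = {−1, 1}ⁿ. A *cube* is a set of states described by a conjunction of literals. A *cube sum* is an explicit rational linear combination of indicator functions of cubes.

The next values of the fluents are independent given the current state and action. Let μ_{α,i}(s) ∈ [−1, 1] be the expected next value of fluent i. We assume that μ_{α,i} is given by a partition of Q into cubes with rational labels, such as the leaves of a decision tree. The reward may be any cube sum. We write |M| for the bit length of this description.

The *parents* of a fluent under α are the fluents on which its next-value distribution depends, including the fluent itself where applicable. An MDP is *single-parent* if every fluent has at most one parent under every action. The parent may change with the action, and a fluent may have many children. A reward is *additive* if it is a sum of functions of single fluents.

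## 3 Linear Partitions

### 3.1 Definitions

A subspace W ⊆ ℚⁿ defines the *linear partition* E_W:

  s E_W t if and only if w·s = w·t for all w ∈ W.

A basis of W represents this partition, however many blocks it has.

If W is spanned by the indicator vectors of disjoint sets of fluents, we call E_W a *counting partition*. It records how many fluents of each set are true and ignores all other fluents. When the sets are singletons we obtain the fluentwise partitions used by FS-SPLIT.

### 3.2 Splitting Against All Blocks at Once

Consider the fluents i such that w_i ≠ 0 for some w ∈ W. Two of them, i and j, are *twins* if there is a sign ε such that w_i = εw_j for all w ∈ W. This is an equivalence relation. Let ε_i be the sign relating i to the least member of its class.

The *tests* of W are the following functions of the state:

  Mean_{α,w}(s) = Σ_i w_i μ_{α,i}(s),

  Tally_{α,K,θ}(s) = |{ i ∈ K : ε_i μ_{α,i}(s) = θ }|.

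Here α ranges over actions, w over a basis of W, K over twin classes, and θ over the open interval (−1, 1). A tally vanishes identically unless θ or −θ is a label in the description of M, and we omit such tallies. There are thus polynomially many tests, and each is a cube sum.

**Theorem 1:** For any states s and t and action α, the following are equivalent.

1. T(s, α, C) = T(t, α, C) for every block C of E_W.
2. Every test of W for α has the same value at s and t.

So there are just two sources of coincidence. Twins can exchange their probabilities, and fluents that are set deterministically can offset one another in the weighted sums.

## 4 Model Reduction and Minimization

### 4.1 Reduction for Arbitrary Dependencies

The level sets of a test need not form a linear partition, so we may have to split further. For a cube sum h, let ĥ be the vector whose ith entry is the average of h(s)s_i over Q, and put h°(s) = h(s) − ĥ·s.

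Among the fluents on which h° depends, place i and j in the same *group* if exchanging them leaves h° unchanged. This relation is transitive because (i k) = (i j)(j k)(i j). Let Hull(h) consist of ĥ and the indicator vectors of the groups.

```
Linear-reduce(M)
  B = empty list of vectors
  Repeat
    W = span(B)
    H = {R} ∪ {tests of W, using the basis B}
    For each h in H and each v in Hull(h)
      If v is not in span(B), append v to B
  Until span(B) = W
  Return B
```

**Theorem 2:** Linear-reduce runs in time polynomial in |M| and returns a basis of a space W such that E_W is a bisimulation. Every counting partition that is a bisimulation refines E_W.

**Corollary 2.2:** If E_W has k blocks, the explicit MDP M/E_W can be constructed in time polynomial in |M| and k.

*Example 1.* Cars occupy the cells of a ring of length n ≥ 3. In each step, every car with an empty cell ahead advances. Then, independently, each occupied cell is emptied with probability a and each empty cell is filled with probability b, where 0 < a, b < 1 and a + b ≠ 1. The reward is 1 if the ring is empty and 0 otherwise. Each fluent has three parents, and all the decision trees are small.

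Hull(R) spans the line through (1, …, 1). Advancing conserves cars, so every test of this line is an affine function of the number c of cars. The algorithm therefore stops with n + 1 blocks. This is the minimal model, because the probability a^c(1 − b)^{n−c} of reward at the next step determines c.

Every bisimulation made of cubes has 2ⁿ blocks here, since changing one fluent changes c. This includes the results of the structural methods FS-SPLIT, S-SPLIT, and R-SPLIT of [Givan *et al.*, 2003].

One cannot replace "counting" by "linear" in Theorem 2, because a coarsest linear bisimulation need not exist. Take two unchanging fluents and the reward s₁s₂. The partitions by s₁ + s₂ and by s₁ − s₂ are both bisimulations. The only linear partition coarser than both is {Q}, which is not a bisimulation.

### 4.2 Exact Minimization

When h is affine, h° is constant and Hull(h) causes no unnecessary splitting.

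**Theorem 3:** If every function examined by Linear-reduce is affine, then its rounds produce exactly the partitions of partition iteration, and its output is stochastic bisimilarity. This is always the case for single-parent MDPs with additive reward.

For these MDPs, bisimilarity is thus decidable in polynomial time, and partition iteration converges within n rounds. By Corollary 2.2, the minimal model can be listed in time polynomial in |M| and its own size. For general factored MDPs that task is NP-hard [Givan *et al.*, 2003, Theorem 10].

*Example 2.* Give k players distinct skills p₁, …, p_k ∈ (0, 1). For each pair of players, an unchanging fluent X_{ab} records who won their match. A second fluent Y_{ab} is set true at each step with probability equal to the winner's skill. The reward is the number of true Y fluents. This is a single-parent MDP with n = k(k − 1).

After one round, the Y fluents form a twin class whose tallies are the players' numbers of wins. The second round adds these scores, and the third adds nothing. Two states are therefore bisimilar exactly when they have the same reward and the same scores. For instance, reversing a cycle of wins preserves the class.

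The minimal model has at most (n/2 + 1)k^k = 2^{O(√n log n)} states. Negating an X fluent, or exchanging it with any other fluent, changes the scores in some state. Hence every counting bisimulation has at least 2^{n/2} blocks. The same bound holds for bisimulations made of cubes, since each cube must fix every X fluent.

## 5 Finite-Domain Fluents

Now let each fluent f have a finite domain, with transitions given by explicit rational tables. The single-parent class then includes any collection of explicit MDPs that respond independently to a common action and whose rewards are added.

Let Λ be the set of *literals* (f, v), where v is a value of f, and let m = |Λ|. For w ∈ ℝ^Λ, write w(s) = Σ_f w(f, s_f). A subspace W again defines E_W, by agreement of w(s) for all w ∈ W. An additive reward is given by a rational vector r with R(s) = r(s).

Tallies no longer account for all coincidences. For example, dice with faces 1, 2, 2, 3, 3, 4 and 1, 3, 4, 5, 6, 8 have the same distribution of totals as two ordinary dice [Gallian and Rusin, 1979]. The minimal model is nevertheless still linear.

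**Theorem 4:** Let M be a finite-domain single-parent MDP with additive reward. Every partition produced by partition iteration is linear, and the iteration converges within m rounds. There is a randomized algorithm that, with probability at least 1 − δ, returns a rational basis of a space W such that E_W is stochastic bisimilarity. It runs in time polynomial in |M| and log(1/δ).

The space W is the smallest subspace that contains r and is closed under a logarithmic form of the backup operator. That operator is transcendental, so the main work is to show that W is rational, has a short basis, and can be found exactly. Corollary 2.2 carries over with the same proof.

## 6 Hardness of Neighboring Problems

Forgetting the probabilities of an MDP leaves a non-deterministic machine, with the rewards as outputs and the positive-probability transitions as moves. Its bisimulations are defined as in Section 2.1, except that we compare only whether T(s, α, C) is positive. Two states of an MDP are *optimal value equivalent* if they have the same optimal value for a fixed rational discount γ ∈ (0, 1).

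**Theorem 5:** Each of the following relations is EXP-complete to decide, given a factored MDP and two of its states.

(a) Stochastic bisimilarity, for Boolean MDPs with additive reward in which, under each action, one fluent has at most two parents and all others have at most one.

(b) Bisimilarity in the non-deterministic machine of a single-parent MDP with additive reward and domains of size at most four.

(c) Optimal value equivalence, for Boolean single-parent MDPs with additive reward.

Since P ≠ EXP, part (a) shows unconditionally that the polynomial bound of Section 4.2 does not survive one additional dependency per action. Part (c) shows that in the single-parent class, finding a description of the minimal model is strictly easier than comparing optimal values.

## 7 Related Work

Factored model minimization originates with [Dean and Givan, 1997] and [Givan *et al.*, 2003]. The latter show that FS-SPLIT reproduces the state-space abstraction of [Boutilier and Dearden, 1994]. [Guo and Leong, 2010] give an analytic description of the minimal partition in terms of operations on partitions. We know of no earlier polynomial-time computation of bisimilarity for the class in Theorem 3.

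The closest algorithms come from the reduction of biochemical models. [Cardelli *et al.*, 2021] compute in polynomial time the coarsest lumping of a stochastic reaction network that sums over classes of species. This is a continuous-time counterpart of a counting bisimulation, in a setting where one reaction fires at a time. [Argyris *et al.*, 2023] aggregate the variables of deterministic systems over monoids, using satisfiability checks in the Boolean case. Our pairwise construction of groups is in the spirit of these methods.

Growing a subspace from the observed quantities until it is invariant is a classical idea, which [Ovchinnikov *et al.*, 2021] apply to polynomial differential equations. Each of these three methods is optimal within a prescribed family of reductions. Theorems 3 and 4 give optimality among all bisimulations.

For interleaved parallel composition, polynomial-time algorithms are known for normed processes, both non-deterministic [Hirshfeld *et al.*, 1996] and probabilistic [Brázdil *et al.*, 2008]. [Jančar, 2003] characterizes bisimilarity of basic parallel processes by linear functions of the state. In our setting all fluents move at once, so a state can have exponentially many successors. Theorem 5(b) shows that the non-deterministic problem is then intractable.

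Several ingredients of the proofs are borrowed. Equation (1) below is the generating-function recursion for branching processes [Harris, 1963]. The multiplicity bound in Lemma 4.2 is Hajós's lemma. The coin gadget in Theorem 5 adapts the one used by [Chen *et al.*, 2012] to prove P-hardness for explicit Markov chains. EXP-hardness is known for bisimilarity of general synchronized products [Laroussinie and Schnoebelen, 2000] and for general factored planning [Littman, 1997]. Theorem 5 adds the restrictions on parents and rewards.

## 8 Conclusion

Coincidences need not be expensive. Splitting against all blocks of a linear partition at once gives a polynomial-time reduction method for Boolean decision-tree MDPs, and gives the exact minimal model for single-parent MDPs with additive reward. Outside that class the reduction is sound but need not be minimal. We have not treated synchronic effects or tables given by overlapping DNF terms, and we do not know whether the randomness in Theorem 4 can be removed.

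## 9 References

[Argyris *et al.*, 2023] Argyris, G.; Lluch Lafuente, A.; Leguizamon Robayo, A.; Tribastone, M.; Tschaikowski, M.; and Vandin, A. Minimization of dynamical systems over monoids. *LICS*. arXiv:2206.15169.

[Boutilier and Dearden, 1994] Boutilier, C. and Dearden, R. Using abstractions for decision-theoretic planning with time constraints. *AAAI*.

[Brázdil *et al.*, 2008] Brázdil, T.; Kučera, A.; and Stražovský, O. Deciding probabilistic bisimilarity over infinite-state probabilistic systems. *Acta Informatica* 45.

[Cardelli *et al.*, 2021] Cardelli, L.; Perez-Verona, I. C.; Tribastone, M.; Tschaikowski, M.; Vandin, A.; and Waizmann, T. Exact maximal reduction of stochastic reaction networks by species lumping. *Bioinformatics* 37. arXiv:2101.03342.

[Chandra *et al.*, 1981] Chandra, A.; Kozen, D.; and Stockmeyer, L. Alternation. *Journal of the ACM* 28.

[Chen *et al.*, 2012] Chen, D.; van Breugel, F.; and Worrell, J. On the complexity of computing probabilistic bisimilarity. *FoSSaCS*.

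[Dean and Givan, 1997] Dean, T. and Givan, R. Model minimization in Markov decision processes. *AAAI*.

[Gallian and Rusin, 1979] Gallian, J. and Rusin, D. Cyclotomic polynomials and nonstandard dice. *Discrete Mathematics* 27.

[Givan *et al.*, 2003] Givan, R.; Dean, T.; and Greig, M. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence* 147.

[Goldsmith and Sloan, 2000] Goldsmith, J. and Sloan, R. The complexity of model aggregation. *AIPS*.

[Guo and Leong, 2010] Guo, W. and Leong, T.-Y. An analytic characterization of model minimization in factored Markov decision processes. *AAAI*.

[Harris, 1963] Harris, T. E. *The Theory of Branching Processes*. Springer.

[Hirshfeld *et al.*, 1996] Hirshfeld, Y.; Jerrum, M.; and Moller, F. A polynomial-time algorithm for deciding bisimulation equivalence of normed basic parallel processes. *Mathematical Structures in Computer Science* 6.

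[Jančar, 2003] Jančar, P. Strong bisimilarity on basic parallel processes is PSPACE-complete. *LICS*.

[Laroussinie and Schnoebelen, 2000] Laroussinie, F. and Schnoebelen, Ph. The state explosion problem from trace to bisimulation equivalence. *FoSSaCS*.

[Littman, 1997] Littman, M. Probabilistic propositional planning: Representations and complexity. *AAAI*.

[Ovchinnikov *et al.*, 2021] Ovchinnikov, A.; Pérez Verona, I.; Pogudin, G.; and Tribastone, M. CLUE: Exact maximal reduction of kinetic models by constrained lumping of differential equations. *Bioinformatics* 37.

[von zur Gathen and Gerhard, 2013] von zur Gathen, J. and Gerhard, J. *Modern Computer Algebra*, 3rd edition. Cambridge University Press.

## Appendix

**Proof of Theorem 1:** Let the rows of Φ be the chosen basis of W, and let φ_K be the column of the least member of twin class K. Let x be the random successor of s under α. The blocks of E_W are the level sets of Φ. We must therefore show that the distribution of Φx and the test values at s determine each other.

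Put y_i = ε_i x_i and θ_i = ε_i μ_{α,i}(s). The y_i are independent signs with means θ_i, and

  Φx = Σ_K Σ_{i∈K} y_i φ_K.

The Mean tests are the coordinates of 𝔼Φx. The centered vector Φx − 𝔼Φx is the sum of the independent terms (y_i − θ_i)φ_K. Terms with θ_i = ±1 vanish, and the tallies give the number of terms of every other kind. So the tests determine the distribution.

Conversely, the distribution determines the means, and it remains to recover the tallies. The vectors φ_K are nonzero and distinct up to sign. We can thus choose λ, independently of s, so that the numbers a_K = λ·φ_K are nonzero and have distinct absolute values. For complex z,

  𝔼 exp(z λ·Φx) = e^{bz} ∏_{K,θ} (cosh a_K z + θ sinh a_K z)^{Tally_{α,K,θ}(s)},

where b is the contribution of the deterministic terms.

The function cosh a_K z + θ sinh a_K z has only simple zeros, located at

  z_{K,θ,j} = [ log((1 − θ)/(1 + θ)) + (2j + 1)π√−1 ] / (2a_K),  j ∈ ℤ.

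Consider the point z_{K,θ,0}. A factor with the same K and a different θ does not vanish there, because its zeros have a different real part. A factor with |a_{K′}| < |a_K| does not vanish there, because its zeros lie farther from the real axis.

The order of vanishing at z_{K,θ,0} is therefore Tally_{α,K,θ}(s) plus a sum of tallies with |a_{K′}| > |a_K|. Which tallies occur in that sum does not depend on s. Induction in decreasing order of |a_K| recovers every tally. ■

**Lemma 2.1:** Let h be a cube sum.

1. Hull(h) is computable in polynomial time.
2. If Hull(h) ⊆ W, then h is constant on the blocks of E_W.
3. If V is spanned by indicator vectors of disjoint sets and h is constant on the blocks of E_V, then Hull(h) ⊆ V.

**Proof:** The product of two cube sums is a cube sum, and a cube fixing j fluents has average 2^{−j}. So we can compute ĥ, and we can decide whether cube sums g and g′ are equal by averaging (g − g′)². Negating a fluent or exchanging two fluents in h° gives another cube sum. Thus O(n²) equality checks find the groups, proving part 1.

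The function h° is symmetric within each group and independent of all other fluents, so the group sums determine it. Part 2 follows from h(s) = ĥ·s + h°(s).

In part 3, h is invariant under exchanging two fluents in the same set and under negating a fluent in no set. These operations permute Q. Hence ĥ is constant on each set and zero elsewhere, which means ĥ ∈ V. It follows that h° has the same invariances as h.

Consequently h° ignores the fluents in no set. If it depends on one member of a set, then it depends on all of them, and they lie in one group. Every group is thus a union of sets, and its indicator vector lies in V. ■

**Proof of Theorem 2:** Each round except the last increases the dimension, so there are at most n + 1 rounds.

We must also bound the numbers that occur. Let L_α be the matrix whose (j, i) entry is the average of μ_{α,i}(s)s_j. If h = Mean_{α,w}, then ĥ = L_α w. Every appended vector therefore has the form L_{α₁}⋯L_{α_j}u with j ≤ n, where u is an indicator vector or u = ĥ for h the reward or a tally.

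A tally is a sum of at most |M| cubes with unit coefficients, so every such u has polynomial bit length. The matrices L_α have entries in [−1, 1] and a common denominator of polynomial length. All appended vectors thus have polynomial length, and Lemma 2.1(1) gives the time bound.

At termination, W contains the hulls of R and of all tests of W. By Lemma 2.1(2), these functions are constant on the blocks of E_W. Theorem 1 then gives I(E_W) = E_W.

Finally, let V be spanned by indicator vectors of disjoint sets, with E_V a bisimulation. We show that W ⊆ V throughout the run. This holds initially. If it holds at the start of a round, every block of E_W is a union of blocks of E_V. States related by E_V then have equal rewards and equal probabilities of entering each block of E_W. By Theorem 1, every function in H is constant on the blocks of E_V. Lemma 2.1(3) places all its hull vectors in V. So W ⊆ V at termination, and E_V refines E_W. ■

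**Proof of Corollary 2.2:** Let φ₁, …, φ_n be the columns of a basis matrix for W. Let S_j be the set of sums s₁φ₁ + ⋯ + s_jφ_j. Since S_{j+1} contains a translate of S_j, we have |S_j| ≤ |S_n| = k.

Construct these sets in order, keeping one assignment that witnesses each element. This gives a representative of every block, and hence its reward. For each representative and action, obtain the block transition probabilities by convolving the n independent contributions in order. The jth intermediate distribution is supported on S_j, and its probabilities have polynomial bit length. ■

**Proof of Theorem 3:** For affine h we have Hull(h) = {ĥ}, and h(s) = h(t) exactly when ĥ·s = ĥ·t. A round that examines only affine functions therefore refines E_W by precisely the values of R and of the tests. By Theorem 1, the result is I(E_W). The algorithm starts from Q × Q and ends at a fixed point of I, which must be bisimilarity.

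In a single-parent MDP, each μ_{α,i} is a function of at most one fluent. Every test, like an additive reward, is then a sum of functions of single fluents. Every function of one Boolean fluent is affine. ■

For the next two lemmas, M is as in Theorem 4. Assign an arbitrary parent to any fluent that has none. Let Ch(α, g) be the set of fluents whose parent under α is g. Let p_{α,f,u}(v) be the probability that f takes the value v when its parent has the value u. Define two maps on ℝ^Λ by

  Ψ_α(w)(g, u) = Σ_{f∈Ch(α,g)} log Σ_v p_{α,f,u}(v) e^{w(f,v)},

  (L_α w)(g, u) = Σ_{f∈Ch(α,g)} Σ_v p_{α,f,u}(v) w(f, v).

Then Ψ_α(0) = 0, and L_α is the derivative of Ψ_α at 0. For a subspace W, let W⁺ be the span of W, r, and all the sets Ψ_α(W).

**Lemma 4.1:** I(E_W) = E_{W⁺}.

**Proof:** Independence of the next values gives

  log Σ_t T(s, α, t) e^{w(t)} = Ψ_α(w)(s).  (1)

For w ∈ W, the sum on the left equals Σ_C T(s, α, C)e^{w(C)}, where C ranges over the blocks of E_W. Distinct blocks give distinct linear functionals w ↦ w(C) on W, and exponentials of distinct linear functionals are linearly independent.

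So s and t have the same block probabilities under α exactly when Ψ_α(w)(s) = Ψ_α(w)(t) for all w ∈ W. The other conditions defining I(E_W) are agreement on W and on r. ■

**Lemma 4.2:** If W has an integer basis, then the span of Ψ_α(W) is spanned by L_αW together with some vectors in {0, …, m}^Λ.

**Proof:** Let w¹, …, w^d be the basis. We may assume d ≥ 1. For each literal ℓ = (g, u), define the Laurent polynomial

  P_ℓ(z) = ∏_{f∈Ch(α,g)} Σ_v p_{α,f,u}(v) z₁^{w¹(f,v)} ⋯ z_d^{w^d(f,v)}.  (2)

Then Ψ_α(Σ_j y_j w^j)(ℓ) = log P_ℓ(e^y), where e^y = (e^{y₁}, …, e^{y_d}).

Use unique factorization in the ring of real Laurent polynomials to write

  P_ℓ = z^{b_ℓ} ∏_q q^{ν_q(ℓ)}.

Here q ranges over pairwise non-associate irreducibles, each dividing some P_ℓ. The P_ℓ are positive on the positive orthant and equal 1 at (1, …, 1). We can therefore scale each q to have both properties, and no constant factor remains.

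A vector c is orthogonal to Ψ_α(W) exactly when the function

  F(y) = Σ_ℓ c_ℓ log P_ℓ(e^y) = (Σ_ℓ c_ℓ b_ℓ)·y + Σ_q (c·ν_q) log q(e^y)

vanishes identically. We claim that this forces c·ν_q = 0 for every q.

Write D_j = z_j ∂/∂z_j. If F vanishes, then Σ_q (c·ν_q)D_j q / q is constant for each j. Suppose c·ν_q ≠ 0 for some q. Clearing denominators shows that q divides D_j q.

Every monomial of D_j q occurs in q. Since the highest and lowest exponents of each variable add under multiplication, the quotient D_j q / q must be a constant. All monomials of q therefore have the same exponent of z_j. This holds for every j, so q is a monomial. Monomials are units, which contradicts irreducibility and proves the claim.

When all the numbers c·ν_q vanish, F is linear. It then vanishes exactly when its gradient at 0 does, that is, when c·L_αw^j = 0 for all j. Thus Ψ_α(W) has the same orthogonal complement as L_αW together with the vectors ν_q.

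It remains to bound ν_q. Suppose q^e divides a nonzero Laurent polynomial P with t terms. Substitute z_j = x^{N^j}, with N large enough to keep the monomials of q distinct and those of P distinct. The image of q has at least two terms, so it has a nonzero complex root ξ. This is a root of multiplicity at least e of the image Σ_i a_i x^{n_i} of P.

If e ≥ t, repeated application of x d/dx gives Σ_i n_i^h a_i ξ^{n_i} = 0 for 0 ≤ h < t. This is impossible, because the Vandermonde matrix of the distinct n_i is nonsingular. So e < t. Applying this bound to each factor in (2) gives ν_q(ℓ) ≤ m. ■

**Proof of Theorem 4:** Put W₀ = {0} and W_{j+1} = W_j⁺. By Lemma 4.1, these spaces define the partitions of partition iteration. The sequence is increasing and is constant once two consecutive terms agree. Hence E_{W_m} is bisimilarity.

By Lemma 4.2 and induction, each W_j with j ≤ m is rational. It is spanned by vectors L_{α₁}⋯L_{α_i}u with i ≤ m, where u = r or u ∈ {0, …, m}^Λ. Choose a basis among these vectors. Cramer's rule then shows that the reduced row echelon basis of W_j has bit length bounded by one fixed polynomial in |M|.

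It therefore suffices to compute the echelon basis of W⁺ from that of W in polynomial time, with error probability at most 1/(4m). We do this m times, abandoning any run that exceeds the time bound for correct runs. The correct output is unique, so a majority vote over O(log(1/δ)) runs reduces the error to δ.

If W = {0}, then W⁺ is spanned by r. Otherwise, scale the basis to integers and form the polynomials (2), leaving them as products. Since Ψ_α(0) = 0, the span of Ψ_α(W) equals the span of the partial derivatives

  (D_j P_ℓ(z) / P_ℓ(z))_{ℓ∈Λ},  1 ≤ j ≤ d,

as z ranges over the positive orthant.

Multiply each of these vectors by ∏_ℓ P_ℓ, by a monomial, and by a positive integer, to obtain a vector H_{α,j} of integer polynomials. The multipliers are positive on the orthant, so the span is unchanged. The values of a polynomial vector on an open set span the same space as its coefficient vectors.

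The product form shows that the degrees and coefficients of H_{α,j} have polynomial bit length. It also allows evaluation modulo a prime, at points with nonzero coordinates, in polynomial time by repeated squaring. Add the basis of W and a positive integer multiple of r that clears its denominators to this list, as constant polynomial vectors.

Let Z be the integer matrix whose rows are all coefficient vectors of all members of the list. We never construct Z. Its row space is W⁺ and it has m columns, so we can compute a bound Δ, of polynomial bit length, on the absolute values of all its minors.

Choose a prime ρ > 2Δ². Evaluate each member H of the list modulo ρ at m independent uniform points with nonzero coordinates. Suppose the values obtained so far do not span all the coefficient vectors of H modulo ρ. Then some linear functional annihilates those values but gives a nonzero polynomial when applied to H. By the Schwartz–Zippel lemma, the next value enlarges the span except with probability at most deg(H)/(ρ − 1).

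A sufficiently large ρ of polynomial bit length, found by sampling and primality testing, makes the total failure probability at most 1/(4m). Barring failure, Gaussian elimination now gives the reduced echelon form of Z modulo ρ.

No nonzero minor of Z vanishes modulo ρ. This form is therefore the image of the rational echelon form, whose entries are ratios of minors. A fraction with numerator and denominator bounded by Δ is determined by its residue modulo ρ > 2Δ², and can be recovered in polynomial time by rational reconstruction [von zur Gathen and Gerhard, 2013, Section 5.10]. This yields the required basis. ■

**Proof of Theorem 5:** All three relations are decidable in polynomial time on explicit models, so all three problems lie in EXP.

For hardness we use *alternating programs*. Such a program has a Boolean tape x and a finite set of labels. Each label q carries one instruction, and the accepting pairs (q, x) form the least set satisfying these rules.

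| Instruction at q | (q, x) is accepting if |
|---|---|
| accept | always |
| write(i, b, q′) | (q′, x with x_i set to b) is accepting |
| test(i, b, q′) | x_i = b and (q′, x) is accepting |
| or(q₁, q₂) | (q₁, x) or (q₂, x) is accepting |
| and(q₁, q₂), with q₁ ≠ q₂ | both (q₁, x) and (q₂, x) are accepting |

Labels can encode the control state and head position of an alternating polynomial-space machine. Deciding whether a given pair (q₀, x₀) is accepting is therefore EXP-hard [Chandra *et al.*, 1981]. We may assume that the program has an accept label and that q₀ is not an and-label. By adding a step counter, we may also assume that every branch from (q₀, x₀) ends at an accept instruction or a failed test.

Let Acc(x) be the set of labels q for which (q, x) is accepting. In this proof, Boolean values are written 0 and 1.

*Part (a).* The fluents are the tape cells, a *token* Z_q for each label, two fluents Y_q and C_q for each and-label, and a fluent O. The reward is O.

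Each label q contributes the actions below. Except as listed, an action preserves the tape and sets every other fluent to 0.

- For accept: O := Z_q.
- For write(i, b, q′): x_i := b and Z_{q′} := Z_q.
- For test(i, b, q′): Z_{q′} := Z_q ∧ [x_i = b].
- For or(q₁, q₂): two actions, the jth of which sets Z_{q_j} := Z_q.
- For and(q₁, q₂): a first action sets Y_q := Z_q and sets C_q by a fair coin. A second action sets Z_{q₁} := C_q and Z_{q₂} := C_q ⊕ Y_q.

Each action gives a second parent to at most one fluent.

Let [x, S] be the state with tape x, tokens on the labels in S, and all other fluents 0. Let ⟨x, q, y, c⟩ be the state with tape x, Y_q = y, C_q = c, and all other fluents 0. We prove that

  [x, S] and [x, S′] are bisimilar if and only if S ∩ Acc(x) = S′ ∩ Acc(x).  (3)

Comparing [x₀, {q₀}] with [x₀, ∅] then gives the reduction, since EXP is closed under complement.

Suppose first that S and S′ differ at some q ∈ Acc(x). We show that the states are not bisimilar, by induction on the height of the least derivation that (q, x) is accepting.

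For an accept instruction, the successors have different rewards. For write, test, or or, a suitable action leads deterministically to two states that differ at an accepting label with a shorter derivation.

For an and-label, the first action leads to states ⟨x, q, 1, c⟩ on one side and ⟨x, q, 0, c′⟩ on the other. Whatever c and c′ are, the second action produces different values of Z_{q₁} ⊕ Z_{q₂}. The results differ at q₁ or at q₂, and by induction are not bisimilar. So no successor under the first action on one side is bisimilar to any on the other, which completes the induction.

For the converse, call the following pairs *good*, in either order:

- pairs of identical states;
- pairs [x, S], [x, S′] satisfying the right side of (3);
- pairs ⟨x, q, 1, c⟩, ⟨x, q, 0, c′⟩ that the second action of q takes to a pair of the previous kind.

Good pairs have equal rewards. We show that under every action their successors can be coupled to form good pairs. The equivalence relation generated by the good pairs is then a bisimulation.

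For a pair of the third kind, the second action of q is covered by definition. No other action reads Y_q or C_q, so all other actions give identical successor distributions.

For a pair of the second kind, the successor distributions are identical unless the action reads a token Z_q on which the states differ. In that case q ∉ Acc(x), so q is not an accept label. For write, test, and or, the token either disappears or moves to a label that is not accepting for the new tape.

For an and-label, at least one of q₁ and q₂ lies outside Acc(x). If q₂ does, couple the coins by c′ = c, so that the results of the second action differ only at q₂. Otherwise couple them by c′ = 1 − c, so that those results differ only at q₁. This proves (3).

*Part (b).* We remove the second parents from this construction by three changes.

1. Merge Y_q and C_q into one four-valued fluent.
2. Give each tape cell a third value ⊥, which no action overwrites. A test now sets Z_{q′} := Z_q unconditionally, and sets x_i := ⊥ unless x_i = b.
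3. Give O the domain {0, 1, 2}, add a Boolean fluent K_i for each cell, and let the reward be O + Σ_i K_i. An accept action draws O uniformly from {0, 1, 2} if Z_q = 1, and from {0, 2} otherwise. It sets K_i by a fair coin if x_i = ⊥, and to 0 otherwise.

The resulting MDP is single-parent. Put Acc(x) = ∅ when x contains ⊥. We claim that (3) holds in its non-deterministic machine.

The induction in the first direction involves only tapes without ⊥. On such a tape, an accept action can produce reward 1 exactly when the token is present. The other cases are unchanged.

For the converse, also call a pair good if its states have equal rewards and differ only in O and the K_i. No action reads these fluents, so such states have the same successors. The couplings above become matchings of possible moves, and there are two new cases.

A failed test now passes the token on, but the new tape contains ⊥, so the resulting pair is good. An accept label can now lie outside Acc(x), namely when x has t ≥ 1 cells equal to ⊥. The possible next rewards are then 0, 1, …, t + 2, with or without the token. Successors can therefore be matched by reward to form good pairs. This proves (3) for the machine.

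*Part (c).* Use the Boolean tape, the tokens, a coin C, and two flags U and V. The reward is U + V. Regard an accept label as its own successor.

There is one action for each label q and each successor q′ of q. It tosses C afresh, sets Z_{q′} to 1 and all other tokens to 0, and sets U := Z_q. It preserves the tape, except that a write instruction is carried out. It sets V := [x_i = b] for a test, V := [C = j − 1] for the jth successor of an and-label, and V := 1 otherwise. This MDP is single-parent.

Start with tape x₀, a single token on q₀, and U = V = 1. The reward remains 2 exactly as long as the chosen actions follow the program, pass every test, and obey the coin at and-labels. Every branch of the program is finite. Hence some policy keeps the reward at 2 forever with probability one if and only if (q₀, x₀) is accepting.

Equivalently, (q₀, x₀) is accepting exactly when this state has optimal value 2/(1 − γ). A state with U = V = 1 and a token on an accept label always has that value. Comparing the two states completes the reduction. ■
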